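# An Excluded-Grid Theorem for Preference Elicitation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which classes of DNF preferences (XOR bids) can be elicited efficiently with value queries. Blum, Jackson, Sandholm and Zinkevich showed that elicitation is hard when one bidder wants a row of a square grid of items, another wants a column, and each has one further hidden term. We prove a converse. If no bidder's preference contains the rows of a $t\times t$ grid as a restriction, then an optimal allocation among $k$ bidders, with $s$ terms each over $n\le s$ items, can be found with $2^{k\cdot\mathrm{poly}(t,\log s)}$ value queries. The proof rests on a structure theorem: a monotone DNF formula with no such grid has a term or a hitting set of size $\mathrm{poly}(t,\log s)$.

This leads to a classification of all classes closed under restrictions, with one arbitrary extra term allowed. Up to polylogarithmic factors, the logarithm of the query complexity is always $1$, $k$ or $\sqrt n+k$, according to which grids the class contains. For a fixed number of bidders and classes also closed under removal of terms, we characterize exactly when polynomially many queries suffice.

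**Keywords:** preference elicitation, combinatorial auctions, exact learning, monotone DNF, excluded minors.

## 1. Introduction

An auctioneer dividing $n$ items among $k$ bidders need not find out everything the bidders want. She only has to find out enough to name a best allocation. Blum et al. (2004) compared this task, *preference elicitation*, with exact learning, and their comparison turns on two examples.

In the first, due to Angluin (1988), the items are shoes. A bidder is satisfied by any matching pair, and also by one secret bundle holding one shoe from each pair. Finding that bundle takes exponentially many queries. Yet Blum et al. showed that two such bidders can be served optimally after polynomially many.

In the second, the items form a square grid. One bidder is satisfied by any row, the other by any column, and each also by one secret bundle. Here Blum et al. proved that even elicitation takes $2^{\Omega(\sqrt n)}$ queries.

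These examples leave a general question: what makes a class of preferences hard to elicit, and when is elicitation easier than learning? We show that, for DNF preferences, the two examples account for all of the difficulty.

### 1.1 Three Kinds of Preference Classes

Take any class of monotone boolean functions that is closed under fixing items to be present or absent. Suppose that for each bidder and each value $v$, the bundles worth more than $v$ are described by a member of the class plus one arbitrary term. Let each bidder have at most $s$ terms, where $k\le n\le s$. Our main result, Theorem 9, says that the number of value queries needed is given by one row of the following table. Tildes hide powers of $\log s$.

| The class contains | Exact learning | Elicitation from $k$ bidders |
|---|---|---|
| only boundedly many pairs of shoes | $2^{\tilde O(1)}$ | $2^{\tilde O(1)}$ |
| any number of pairs, but only bounded square grids | $2^{\Theta(n)}$ | $2^{\tilde\Theta(k)}$ |
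| all grids | $2^{\Theta(n)}$ | $2^{\tilde\Theta(\sqrt n+k)}$ |

The lower bounds also hold for demand queries. If the class is closed under removal of terms as well, the first two rows become polynomial for fixed $k$ (Theorem 10).

Linear threshold functions and spanning sets of matroids belong to the first row. Read-once formulas and two-terminal network connectivity belong to the last. The middle row includes $r$-DNF formulas for each fixed $r\ge2$. It also includes the monotone polynomial threshold functions of degree $r$, which omit large grids by the one-in-a-box theorem of Minsky and Papert (1969). Budget-capped valuations with pairwise synergies are of this kind.

Two new ingredients drive the upper bounds. Theorem 3 finds a grid inside any monotone DNF formula that has neither a short term nor a small hitting set. Lemma 5 shows that when the bids seen so far cannot all be met, the elicitor can make progress by questioning a single bidder. This is what makes the dependence on $k$ nearly tight.

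### 1.2 Related Work on Elicitation and Excluded Minors

Arbitrary monotone preferences require exponential communication (Nisan and Segal, 2006). DNF preferences can be elicited efficiently with prices on bundles (Lahaie and Parkes, 2004), but not with prices on items (Blum et al., 2004; see also Blumrosen and Nisan, 2009). For value queries, Zinkevich et al. (2003) and Santi et al. (2004) identified particular learnable classes, and the latter took first steps toward a characterization. Blum et al. asked whether $2^{O(\sqrt n)}$ queries suffice for two bidders with polynomially many terms. The last row of the table attains this up to logarithmic factors in the exponent, even for $\sqrt n$ bidders.

Restrictions of monotone functions are known in combinatorics as clutter minors. Graphs with no large induced matching have polynomially many maximal independent sets (Balas and Yu, 1989; Alekseev, 2007). Yolov (2016) extended this to clutters with terms of bounded size and no large matching minor. That is the closest structural result we know. It concerns the shoes and not the grid, since bounded term size already rules out large grids.

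We borrow several techniques and credit them where they are used.

## 2. Notation and Definitions

Let $S$ be a set of $n$ items. A *DNF preference* is a list of bundles with nonnegative values. It assigns to $X\subseteq S$ the largest value of a listed bundle inside $X$, or $0$ if there is none. Elicitation means finding a partition $(X_1,\dots,X_k)$ of $S$ that maximizes $\sum_i f_i(X_i)$. Each list has at most $s$ entries. Throughout, $2\le k\le n\le s$ and $L=\lceil\log_2 s\rceil$.

**Queries.** A *value query* $X$ returns $f(X)$. A *demand query* gives nonnegative item prices and returns a bundle maximizing value minus price, with ties broken adversarially. Our algorithms are deterministic and use only value queries.

**Boolean functions.** A monotone boolean function *accepts* or *rejects* each bundle. Its *terms* are its minimal accepted sets. A *hitting set* meets every term. The *thresholds* of a real-valued preference $f$ are the boolean functions $[f>v]$ for $v\ge0$, and each has at most $s$ terms. From an accepted set we can *walk down* to a term with $n$ queries, by trying to drop each item in turn. In the same way we can walk up from a rejected set to a maximal one.

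**Grids.** A *restriction* sets some items to $1$ (present) and some to $0$ (absent). It never increases the number of terms. The $t\times u$ *grid* is the function whose terms are $t$ disjoint sets of size $u$. Thus the $t\times2$ grid describes $t$ pairs of shoes. A function *contains* a grid if some restriction of it equals that grid. Whenever we exclude a grid, we assume $t,u\ge2$.

**Classes.** A nonempty class $\mathcal C$ of monotone boolean functions is *hereditary* if it is closed under restrictions, renaming items and adding irrelevant items. The class $\mathcal C^+$ consists of the members of $\mathcal C$ with at most one arbitrary term added. We write $E_{\mathcal C}(n,s,k)$ for the worst-case number of value queries needed to elicit preferences whose thresholds all lie in $\mathcal C^+$.

Both examples in the introduction have the extra term, and it is needed in the statement. Read-once formulas include all grids but are learnable (Angluin et al., 1993), provided the bidder has no term at all outside the formula. Passing to $\mathcal C^+$ asks for efficiency that survives one unexpected bid.

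## 3. The Hard Examples

We start with three simple observations.

**Observation 1** *If $f$ contains no $t\times u$ grid, then $f$ with one term $T$ added contains no $(t+1)\times u$ grid.*

**Proof** Suppose a restriction of the larger function is such a grid. If $T$ survives the restriction, what remains of it is accepted and so includes a row. Set that row to $0$, or any row if $T$ did not survive. This eliminates $T$ and leaves a $t\times u$ grid as a restriction of $f$. ■

**Observation 2** *If a hereditary class $\mathcal C$ contains every $t\times2$ grid, then learning $\mathcal C^+$ takes $2^{\Omega(n)}$ queries and elicitation takes $2^{\Omega(k)}$ queries, even if demand queries are allowed.*

**Proof** Use Angluin's example with $m$ pairs and a secret term $H$ holding one shoe from each. Answer every query as if $H$ were absent. A value query rules out at most one $H$.

A demand query rules out only those $H$ that are strictly cheaper than every pair. Two such sets cannot differ on two pairs, since together they would include both pairs. Hence a demand query rules out at most two sets, and identifying $H$ takes $2^{m-1}$ queries.

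For learning, take $m=\lfloor n/2\rfloor$. For elicitation, take $m=\min(k-1,\lfloor n/2\rfloor)$ and add, for each pair, a bidder who accepts either of its shoes. Any remaining bidders value nothing. Welfare $m+1$ is reached only when the shoes given to the first bidder are exactly $H$. ■

For square grids we use Theorems 1 and 2 of Blum et al. (2004). Suppose that two boolean bidders accept the rows and the columns, respectively, of a $t\times t$ array, and that each has one more unknown term. Then elicitation takes $2^{\Omega(t)}$ value or demand queries. For value queries, this hardness passes to any single function containing the grid.

**Observation 3** *If $f$ contains a $t\times t$ grid, then there is a $t$-term function $g$ such that eliciting $f$ and $g$, each with one unknown term added, takes $2^{\Omega(t)}$ value queries.*

**Proof** Let the grid arise by setting $P$ to $1$ and $Q$ to $0$. Let the terms of $g$ be the columns, each joined with $Q$. Given a row-and-column instance with secret terms $H$ and $H'$, add $P\cup H$ to $f$ and $Q\cup H'$ to $g$.

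A query $X$ to the first bidder depends on $H$ only if $X\supseteq P$ and $f(X)=0$. Then $X$ includes no row, so one query to the original row bidder answers it. The second bidder is simulated in the same way. An allocation satisfying both bidders gives $Q$ to the second, so its restriction to the array solves the original instance. ■

## 4. Preferences Without a Grid

In this section all functions are monotone and boolean, with at most $s$ terms and at most $s$ items. We study many disjoint accepted sets, which we call *rows*. If there is no grid, a few well-chosen items bring half of the rows close to completion (Lemma 1). On top of a random bundle, a formula with few terms cannot behave this way (Lemma 2).

We need the following theorem of Karpovsky and Milman (1978). If $\mathcal X\subseteq\{1,\dots,u\}^m$ and
$$|\mathcal X|>\sum_{j<t}\binom mj(u-1)^{m-j},$$
then there are $t$ coordinates on which $\mathcal X$ takes all $u^t$ values. The right side equals $u^m\Pr[\mathrm{Bin}(m,1/u)<t]$. For $m=2tu$, Chebyshev's inequality bounds this probability by $2t/(t+1)^2\le1/2$.

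**Lemma 1** *Suppose that $f(\emptyset)=0$ and $f$ contains no $t\times u$ grid. Let $R_1,\dots,R_N$ be disjoint accepted sets of size at most $w$, with $N\ge8tu$. Then there is a rejected set $C$ with $|C|\le32(tuw)^2$ such that at least $N/2$ rows have a subset $Z$ with $|Z|<u$ and $C\cup Z$ accepted.*

**Proof** Put $m=2tu$. For a rejected set $C$, let $z_i(C)$ be the least size of a set $Z\subseteq R_i$ with $C\cup Z$ accepted. It is at most $w$ and cannot increase as $C$ grows.

Start from $C=\emptyset$. As long as some rejected $C'\supseteq C$ with $|C'\setminus C|\le mw$ lowers $z_i$ for at least $N/(8m)$ rows, replace $C$ by $C'$. Since $\sum_i z_i\le Nw$, this happens at most $8mw$ times. The final $C$ therefore has size at most $8m^2w^2=32(tuw)^2$.

Suppose that more than $N/2$ rows have $z_i(C)\ge u$. For each of them, fix a set $Z_i$ attaining $z_i(C)$ and a $u$-element subset $A_i\subseteq Z_i$. By minimality, $Z_i$ is disjoint from $C$.

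Choose $m$ distinct rows of this kind, one after another, uniformly at random. For each chosen row $i$, pick $a_i\in A_i$ uniformly and add $Z_i\setminus\{a_i\}$ to a running set that starts as $C$.

Suppose the running set $C'$ is still rejected. By the stopping rule, fewer than $N/(8m)$ rows have $z_i(C')<|Z_i|$, and choosing any other row keeps the set rejected. There are more than $N/2-m\ge N/4$ rows to choose from. So each step fails with probability less than $1/(2m)$, and the final set is rejected with probability more than $1/2$.

Hence there are $m$ rows for which more than half of the vectors $(a_i)$ give a rejected set. By the Karpovsky–Milman theorem and monotonicity, there is a set $J$ of $t$ rows such that
$$C\cup\bigcup_{i\in J}(Z_i\setminus\{a_i\})$$
is rejected for *every* choice of $a_i\in A_i$.

Set $C$ and the sets $Z_i\setminus A_i$ for $i\in J$ to $1$. Keep the sets $A_i$ for $i\in J$, and set everything else to $0$. The resulting function accepts exactly the sets that include some $A_i$. It is a $t\times u$ grid, a contradiction. ■

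**Lemma 2** *Suppose that $f$ contains no $t\times u$ grid, and let $R_1,\dots,R_N$ be disjoint accepted sets of size at most $w$. Let $W_i\subseteq R_i$ be independent random sets such that*

- *$\bigcup_i W_i$ is rejected with probability at least $3/4$, and*
- *$\Pr[Z\subseteq W_i]\ge p>0$ for all $i$ and all $Z\subseteq R_i$ with $|Z|<u$.*

*Then $N=O((tuwL)^2/p)$.*

**Proof** We may assume $N\ge64tu$, and we set all items outside the rows to $0$. Independently label each row *discarded*, *sampled* or *reserved*, with probabilities $1/2$, $1/4$ and $1/4$. Let $Y_i=W_i$ for sampled rows and $Y_i=\emptyset$ otherwise, and let $Y=\bigcup_iY_i$.

Call a term *local* if it meets at most $r=L+2$ rows. Call row $i$ *critical* for $(C,Y)$ if some local term $T$ satisfies
$$T\setminus R_i\subseteq C\cup Y\qquad\text{and}\qquad|(T\cap R_i)\setminus C|<u.\tag{1}$$
Let $\mathcal E_C$ be the event that $C\cup Y$ is rejected and at least $N/16$ rows are critical. Put $K=32(tuw)^2$.

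We first show that with probability at least $1/2$, some $\mathcal E_C$ with $|C|\le K$ occurs. Consider three events:

- $Y$ is rejected. This fails with probability at most $1/4$.
- Every nonlocal term meets a discarded row. This fails with probability at most $s2^{-r-1}\le1/8$.
- At least $N/8$ rows are reserved. By Chebyshev's inequality, this fails with probability at most $12/N\le1/8$.

When all three hold, set $Y$ to $1$, keep the reserved rows, and set the rest to $0$. Lemma 1 gives a set $C$ with $|C|\le K$ and $C\cup Y$ rejected. It also gives at least $N/16$ reserved rows, each with a subset $Z$ of size less than $u$ such that $C\cup Y\cup Z$ is accepted. A term inside $C\cup Y\cup Z$ meets no discarded row, so it is local, and it satisfies (1). Thus $\mathcal E_C$ occurs.

We now fix $C$ and bound $\Pr[\mathcal E_C]$, using the random-order idea of Paturi et al. (1997). Reveal the sets $Y_i$ in some order $\pi$. Call row $i$ *forced* if some term satisfies (1) with $Y$ replaced by the part revealed before row $i$. Let $F_\pi$ be the number of forced rows.

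Whether a row is forced is known before it is revealed. Revealing a forced row completes a term with probability at least $p/4$. Multiply the indicator that $C$ and the revealed sets are still rejected by $e^{p/4}$ for each forced row revealed so far. The product is a supermartingale, so
$$\mathbb E\left[\mathbf 1[C\cup Y\text{ rejected}]\;e^{pF_\pi/4}\right]\le1.$$

Now let $\pi$ be uniformly random, and consider an outcome in $\mathcal E_C$. The term witnessing that row $i$ is critical meets $R_i$, since $C\cup Y$ is rejected. Row $i$ is forced if it comes last among the at most $r$ rows that this term meets. So $\mathbb E_\pi F_\pi\ge N/(16r)$, and Jensen's inequality gives $\Pr[\mathcal E_C]\le e^{-pN/(64r)}$.

A union bound over $C$ yields $1/2\le(s+1)^Ke^{-pN/(64r)}$, which is the claim. ■

**Theorem 3** *If $f$ contains no $t\times u$ grid, then $f$ has a term with fewer than $8uL$ items or a hitting set with $O(t^2u^5L^7)$ items.*

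**Proof** Suppose every term has at least $w_0=8uL$ items. Group the terms by size into at most $L$ ranges $[2^jw_0,2^{j+1}w_0)$. Let $1/\delta=c\,t^2u^5L^5$ for a large absolute constant $c$.

Build a hitting set greedily. Among the terms not yet hit, let $\mathcal L$ consist of those in the lowest occupied range. If some item lies in at least $\delta|\mathcal L|$ of them, take it. Each range uses at most $1+(\ln s)/\delta$ items, so we are done unless the process gets stuck.

Suppose it gets stuck in the range $[\ell,2\ell)$, and set the items taken to $0$. Every surviving term has size at least $\ell$, and every item lies in fewer than $\delta|\mathcal L|$ members of $\mathcal L$.

Keep each remaining item independently with probability $w_0/\ell$, and set the others to $1$. By Chernoff bounds, with probability at least $1-2se^{-w_0/8}>0$, every surviving term keeps at least $4uL$ items and every member of $\mathcal L$ keeps at most $w=4w_0$ items. Fix such a restriction $g$.

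The kept parts of the members of $\mathcal L$ are accepted by $g$. Each meets fewer than $w\delta|\mathcal L|$ of them, counting itself. So we can greedily choose $N\ge1/(w\delta)$ disjoint ones as rows.

Let $W_i$ include each item of row $i$ independently with probability $1-1/u$. The union of these sets includes a term of $g$ with probability at most $se^{-4L}\le1/4$. Lemma 2 applies with $p=1/e$, and gives
$$1/\delta\le wN=O(t^2u^5L^5).$$
This is a contradiction when $c$ is large. ■

## 5. Elicitation from Many Bidders

### 5.1 Reducing to Boolean Preferences

The *boolean problem* is to find a partition in which every bidder accepts his share, or to report that none exists. The next lemma adapts the idea of Theorem 8 of Blum et al. (2004) to $k$ bidders.

**Lemma 4** *Elicitation reduces to at most $(s+2)^k$ boolean problems, with $k$ further queries for each. In each problem, every bidder is replaced by one of his thresholds or by the constant $1$.*

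**Proof** Start with $V_i=\{-1\}$ for each bidder. While some $v\in V_1\times\dots\times V_k$ is untried, solve the boolean problem for the functions $[f_i>v_i]$. If it returns a partition $(X_i)$, query each $f_i(X_i)$ and add it to $V_i$. At all times $|V_i|\le s+2$. At the end, output the best partition seen.

Let $(H_i)$ be optimal, and let $v_i$ be the largest member of the final $V_i$ that is below $f_i(H_i)$. The problem for $v$ was tried and has a solution, so it returned some $(X_i)$. Since $f_i(X_i)\in V_i$ and $f_i(X_i)>v_i$, we have $f_i(X_i)\ge f_i(H_i)$ for every $i$. ■

All our algorithms for the boolean problem share one outline. We keep a list of *known terms* for each bidder, initially empty. If we can choose pairwise disjoint known terms, one per bidder, we are done. Call such a choice a *packing*.

Otherwise we ask a batch of queries. A *surprise* is a bundle that the queried bidder accepts although it includes none of his known terms. If the batch contains a surprise, we walk down to a new term and repeat. If it does not, we report that no solution exists. There are at most $ks+1$ batches.

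It remains to design a batch that contains a surprise whenever a solution $(H_1,\dots,H_k)$ exists and the known terms have no packing.

### 5.2 Blocking a Single Bidder

**Lemma 5** *Let $H_1,\dots,H_k$ be disjoint sets, and let $b_1,\dots,b_k$ be positive integers with sum $b$. Let $\mathcal F_i$ be a family of at most $s$ sets, each with fewer than $b_i$ items outside $H_i$. If the families have no packing, then for some $i$ there is a set $B$, disjoint from $H_i$, that meets every member of $\mathcal F_i$. Moreover, $B$ is a union of $O(bL^2)$ members of the families with $O(bL^2)$ items removed.*

**Proof** For $j\ne i$, say that $T'\in\mathcal F_j$ *attacks* $T\in\mathcal F_i$ if they share an item outside $H_i$. If sets of two different bidders intersect, at least one attacks the other. Put $\rho=\lceil\log_2k\rceil+1$.

Suppose that every $\mathcal F_i$ has a nonempty subfamily $\mathcal G_i$ such that each $T'\in\mathcal F_j$, for $j\ne i$, attacks at most a $b_j/(2\rho b)$ fraction of $\mathcal G_i$. Draw $\rho$ independent uniform samples from each $\mathcal G_i$. Given the samples of the other bidders, each sample of bidder $i$ is attacked by one of them with probability at most $1/2$, independently. So all of his samples are attacked with probability at most $2^{-\rho}<1/k$. In some outcome, then, every bidder has an unattacked sample. These samples form a packing, a contradiction.

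Hence some bidder $i$ has no such subfamily. Starting with $\mathcal F_i$, repeatedly choose a set $T'\in\mathcal F_j$ that attacks more than a $b_j/(2\rho b)$ fraction of the members left. Remove those members, and charge $b_j$ for the choice. By the time none are left, the total charge is at most $2\rho b\ln s+b=O(bL^2)$.

Let $B$ be the union of the chosen sets with the items of $H_i$ removed. It meets every member of $\mathcal F_i$. A chosen $T'\in\mathcal F_j$ has fewer than $b_j$ items in $H_i$, so the total charge bounds both the number of chosen sets and the number of removed items. ■

When the $\mathcal F_i$ consist of known terms, the elicitor can list $2^{O(bL^3)}$ *candidates* for $B$. She needs only an upper bound on $b$, and need not know the $H_i$.

### 5.3 The Upper Bounds

**Theorem 6** *If no threshold of any bidder contains a $t\times t$ grid, then elicitation can be performed with $2^{O(ktL^4+t^7L^9)}$ value queries, and in the same amount of time.*

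**Proof** By Lemma 4 it suffices to treat the boolean problem. Let $h=O(t^7L^7)$ be the bound on hitting sets from Theorem 3 with $u=t$.

The batch ranges over all bidders $i$, all candidates $B$ for $b=8ktL$, and all sets $Q$ of at most $1+(h+1)\ln s$ items. Call a known term of bidder $i$ *live* if it misses $B\cup Q$.

- If no term is live, ask bidder $i$ about $S\setminus(B\cup Q)$.
- Otherwise, let $P$ be the set of items lying in at least a $1/(h+1)$ fraction of the live terms. Ask him about $P\cup Z$ for every $Z$ with $|Z|<8tL$.

This batch has the stated size and can be enumerated in the stated time. So can all possible packings.

Let $(H_i)$ be a solution, and let $\mathcal F_i$ consist of the known terms of bidder $i$ with fewer than $8tL$ items outside $H_i$. Take $i$ and $B$ from Lemma 5. We choose $Q$ greedily, in the manner of Kleitman and Winston (1982). While there are live terms and some item outside $H_i$ lies in at least a $1/(h+1)$ fraction of them, add that item to $Q$. The resulting $Q$ is within the allowed size.

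If no term is live, then $S\setminus(B\cup Q)$ includes $H_i$ and no known term. It is a surprise.

Otherwise $P\subseteq H_i$. Restrict bidder $i$'s true function by setting $P$ to $1$ and $B\cup Q$ to $0$. Any $h$ items outside $P$ miss some live term, so this restriction has no hitting set of size at most $h$. By Theorem 3 it has a term $Z$ with $|Z|<8tL$. Thus $P\cup Z$ is accepted and misses $B$. A known term inside $P\cup Z$ would belong to $\mathcal F_i$, and so would meet $B$. Hence $P\cup Z$ is a surprise. ■

Observation 3 shows that the exponent must grow at least linearly with $t$. By Observation 1, Theorem 6 also tolerates polylogarithmically many extra terms, at the cost of further logarithmic factors in the exponent.

**Theorem 7** *Arbitrary DNF preferences can be elicited with $2^{O((\sqrt n+k)L^4)}$ value queries.*

**Proof** Again we treat the boolean problem. For $0\le x\le n$, put
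$$q(x)=\frac1{2(1+x/\sqrt n)},\qquad\beta(x)=\left\lceil\frac{\ln(2s)}{q(x)}\right\rceil.$$
Fix a bidder. Say that $Q$ *serves* a set $H$ if it misses $H$ and meets each of his known terms that has at least $\beta(|H|)$ items outside $H$.

Let $Q$ include each item independently with probability $q=q(|H|)$. It misses $H$ with probability $(1-q)^{|H|}\ge4^{-q|H|}\ge2^{-\sqrt n}$. Independently of this, it meets all the required terms outside $H$ with probability at least $1/2$.

Draw $\lceil n2^{\sqrt n+1}\rceil$ such sets for each possible value of $|H|$. A given $H$ is left unserved with probability at most $e^{-n}$. Hence there is a list of $2^{O(\sqrt n)}$ sets that serves all $2^n$ sets $H$. It depends only on the known terms, so it can be found without queries.

Given a solution $(H_i)$, put $b_i=\beta(|H_i|)$. Then $b=O((\sqrt n+k)L)$. Let $\mathcal F_i$ consist of the known terms of bidder $i$ with fewer than $b_i$ items outside $H_i$, and take $i$ and $B$ from Lemma 5. If $Q$ serves $H_i$, then $B\cup Q$ misses $H_i$ and meets every known term of bidder $i$. So $S\setminus(B\cup Q)$ is a surprise.

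The batch asks about this bundle for every bidder, every candidate $B$ and every listed $Q$. ■

## 6. When Learning Is Easy

To complete the classification we must treat the classes that omit even the shoes. The tools of Section 4 cover this case too.

**Theorem 8** *If a boolean function $f$ with at most $s$ terms contains no $t\times2$ grid, then it has at most $2^{O(t^2L^{10})}$ maximal rejected sets.*

**Proof** A *switch* is a pair $(T,e)$, where $T$ is a term and $e\in T$. Its two *sides* are $\{e\}$ and $T\setminus\{e\}$. A set of switches is *shattered over* $C$ if $C$ together with any choice of one side from each switch is rejected. Let $\sigma(C)$ count these sets, including the empty one.

The first step follows a halving argument of Alon et al. (2021). For every switch $(T,e)$,
$$\sigma(C\cup\{e\})+\sigma(C\cup(T\setminus\{e\}))\le\sigma(C).\tag{2}$$
Indeed, a set counted on the left is shattered over $C$ and omits $(T,e)$. If it is counted twice, it stays shattered over $C$ when $(T,e)$ is added.

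Let $Y$ be a maximal rejected set, and start from $C=\emptyset$. While some singleton or side $G\subseteq Y$ has $\sigma(C\cup G)\le\sigma(C)/2$, add $G$ to $C$. This takes at most $\log_2\sigma(\emptyset)$ steps.

At the end, $\sigma(C\cup\{e\})>\sigma(C)/2$ for every $e\in Y$. For $e\notin Y$, maximality gives a switch $(T,e)$ with $T\setminus\{e\}\subseteq Y$, so (2) gives the opposite inequality. Thus $C$ determines $Y$. If $d$ is the largest size of a set shattered over $\emptyset$, then $\sigma(\emptyset)\le(ns+1)^d$, and there are at most $2^{O(dL^2)}$ choices for $Y$.

It remains to show that $d=O(t^2L^8)$. Put $w=16L$. Let $h=O(t^2L^7)$ be the bound of Theorem 3 for $u=2$, and let $N=O(t^2L^5)$ exceed the bound of Lemma 2 for $u=2$ and $p=1/w$. Put
$$1/\delta=\max(8Nw,\,2h+1),\qquad q=\lceil L/\delta\rceil.$$
Suppose that $(T_1,e_1),\dots,(T_d,e_d)$ are shattered over $\emptyset$, with $d\ge4q$.

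Shattering implies $e_i\notin T_j$ for $j\ne i$. Call an item *heavy* if it lies in more than $\delta d$ of the $T_i$. No $e_i$ is heavy, so $q$ random sides $T_i\setminus\{e_i\}$ cover all heavy items with probability at least $1-ne^{-\delta q}>0$. Fix such sides, let $P$ be their union, and mark their switches *used*.

We now build $N$ disjoint rows outside $P$, each of size less than $w$, using fewer than $w$ new switches for each. Call a switch *available* if it is unused and its term misses all earlier rows. At every stage at least $d-q-Nw-Nw\delta d\ge d/2$ switches are available.

Set $P$ to $1$, keep the other items of the available terms, and set the rest to $0$. No kept item is heavy, so every hitting set of this restriction has at least $1/(2\delta)>h$ items. Theorem 3 gives a term with fewer than $w$ items, which is nonempty because $P$ is rejected. Make it the next row. For each of its items, mark as used an available switch whose term includes that item.

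Any choice of one item from each row lies, together with $P$, in a union of sides of distinct switches. It is therefore rejected. Lemma 2 now applies to $f$ with $P$ set to $1$, taking each $W_i$ to be a uniformly random singleton. This contradicts the choice of $N$. ■

A function with $s$ terms and $M$ maximal rejected sets can be learned with $(n+1)(s+M)$ value queries (Gainanov, 1984). One repeatedly queries a bundle whose value is not yet implied, and walks down or up from it.

A real-valued preference is learned one threshold at a time. Start with $v=0$. After learning $[f>v]$, query its terms and let the least of their values be the next $v$.

## 7. The Classification

From here on, implied constants in upper bounds may depend on the class.

**Theorem 9** *Every hereditary class $\mathcal C$ falls into exactly one of the following cases.*

*(a) $\mathcal C$ omits some $t\times2$ grid. Then $E_{\mathcal C}(n,s,k)\le2^{O(L^{10})}$, and the preferences can be exactly learned within the same bound.*

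*(b) $\mathcal C$ contains every $t\times2$ grid but omits some $t\times t$ grid. Then*
$$2^{\Omega(k)}\le E_{\mathcal C}(n,s,k)\le2^{O(kL^4+L^9)}.$$

*(c) $\mathcal C$ contains every grid. Then*
$$2^{\Omega(\sqrt n+k)}\le E_{\mathcal C}(n,s,k)\le2^{O((\sqrt n+k)L^4)}.$$

*In cases (b) and (c), exact learning takes $2^{\Theta(n)}$ queries. All lower bounds hold even if demand queries are allowed.*

**Proof** Smaller grids are restrictions of larger ones, so the cases are exclusive and exhaustive. By Observation 1, the exclusions in (a) and (b) pass to $\mathcal C^+$ with $t+1$ in place of $t$. The three upper bounds then follow from Section 6, Theorem 6 and Theorem 7, respectively.

Observation 2 gives the lower bound for learning and the bound $2^{\Omega(k)}$. In case (c), the row-and-column instance of Blum et al. with $t=\lfloor\sqrt n\rfloor$ also gives $2^{\Omega(\sqrt n)}$. The larger of these two elicitation bounds is $2^{\Omega(\sqrt n+k)}$. ■

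### 7.1 Classes Closed Under Removal of Terms

Corollary 7 of Blum et al. (2004) concerns classes closed under removal of terms. For hereditary classes of this kind, we can replace quasi-polynomial bounds by polynomial ones.

**Theorem 10** *Let $\mathcal C$ be hereditary and closed under removal of terms. Then the upper bound improves to $s^{O(1)}$ in case (a) and to $s^{O(k^2)}$ in case (b). In particular, for each fixed $k\ge2$, polynomially many value queries suffice for elicitation if and only if $\mathcal C$ omits some grid.*

**Proof** Among $t$ given terms, call an item *private* if it lies in exactly one. Suppose $t$ terms of a member of $\mathcal C$ have $u$ private items each. Removing the other terms and setting the other items to $1$ gives a $t\times u$ grid. So there is a constant $t$ such that no $t$ terms of a member of $\mathcal C^+$ have $u$ private items each, where $u=2$ in case (a) and $u=t$ in case (b).

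Let $\mathcal F$ be any family of terms of such a function, and let $H$ be any set. We first prove the following statement.

(∗) *There are a set $A$ of $O(1)$ items outside $H$ and a set $P\subseteq H$ such that every member of $\mathcal F$ missing $A$ has fewer than $u$ items outside $P$. The set $P$ is a union of at most $t$ members of $\mathcal F$ with $O(1)$ items removed.*

Consider the members with at least $u$ items outside $H$, if there are any. Suppose some distribution on them includes each item outside $H$ with probability less than $1/(t^2u)$. Draw $t$ members independently, and mark $u$ items outside $H$ in each. By a union bound, all marked items are private with positive probability, which is impossible.

By the minimax theorem, some probability measure on $S\setminus H$ therefore gives each of these members mass at least $1/(t^2u)$. The family has VC dimension less than $tu$, since a shattered set of size $tu$ would give $t$ members with $u$ private items each. The $\varepsilon$-net theorem (Haussler and Welzl, 1987) says that sets of mass at least $\varepsilon$ can all be hit by a number of points depending only on $\varepsilon$ and the VC dimension. So a set $A_0$ of $O(1)$ items outside $H$ meets all these members.

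Among the members missing $A_0$, choose $t$ with the largest union $U$, or all of them if there are fewer than $t$. Every member missing $A_0$ has fewer than $u$ items outside $U$. Otherwise it could replace a chosen member with fewer than $u$ private items and enlarge the union. Since $|U\setminus H|<tu$, the sets $A=A_0\cup(U\setminus H)$ and $P=U\cap H$ satisfy (∗).

*Case (a).* Apply (∗) to all the terms and a maximal rejected set $H$. If $e\in H$, then $P\cup\{e\}$ is rejected. If $e\notin H\cup A$, then some term inside $H\cup\{e\}$ includes $e$ and misses $A$. Its only item outside $P$ is $e$, so $P\cup\{e\}$ is accepted. Thus $(A,P)$ determines $H$. There are $s^{O(1)}$ maximal rejected sets, and the learning algorithm of Section 6 is polynomial.

*Case (b).* We design a batch as in Section 5.1, using a certificate argument in the style of Blum and Impagliazzo (1987). Given a solution $(H_i)$, apply (∗) to the known terms of each bidder to get $A_i$ and $P_i\subseteq H_i$. Call a known term of bidder $i$ *live* if it misses $A_i$ and every $P_j$ with $j\ne i$. Its *residue* is its part outside $P_i$, which has fewer than $t$ items.

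While every bidder has a live term, take a minimal set $J$ of bidders whose live terms have no packing. Fix $i\in J$ and a packing of live terms for $J\setminus\{i\}$. Let $X$ be the union of the residues in this packing, so that $|X|<tk$. Every live term of bidder $i$ meets the packing. The common item cannot lie in any $P_j$, so it lies in $X$.

Add each item $e\in X$ to the set $P_j$ for which $e\in H_j$. Each live term of bidder $i$ now either stops being live or has a smaller residue, and no residue grows. The largest residues of the $k$ bidders initially have total size less than $tk$. So within $tk$ rounds, some bidder $i$ has no live term.

The bundle $S\setminus(A_i\cup\bigcup_{j\ne i}P_j)$ then includes $H_i$ and is a surprise. It is specified by $O(k)$ known terms and $O(k^2)$ items labeled by bidders. A batch of size $s^{O(k^2)}$ contains all such bundles, and Lemma 4 completes the upper bound.

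The "only if" statement is case (c) of Theorem 9. ■

## 8. Conclusions and Open Problems

For hereditary classes of DNF preferences with one extra term, the difficulty of elicitation has two sources. Pairs of shoes make learning hard and make elicitation exponential in the number of bidders. Square grids make elicitation hard already for two bidders. With a fixed number of bidders, quasi-polynomial elicitation coexists with exponential learning exactly when the first source is present and the second is absent.

Our bounds are tight only up to logarithmic factors in the exponent, and Theorem 10 reaches polynomial bounds only under an additional closure assumption.

**Open Problem 1** *If a hereditary class omits some grid, can two bidders always be elicited with polynomially many value queries?*

The exponent in Theorem 6 grows like $t^7$, while Observation 3 forces only linear growth.

**Open Problem 2** *Can two bidders with no $t\times t$ grid be elicited with $2^{t\cdot\mathrm{polylog}(s)}$ value queries?*
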